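# Correlation Clustering beyond Trees: Integrality Gap at Least 3 for Planar Positive Graphs and Exactly 8/3 for Apex Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum-disagreement correlation clustering when the graph of positive edges has a simple structure and the negative edges are arbitrary. Demaine, Emanuel, Fiat, and Immorlica observed that the problem has a constant-factor approximation if the positive graph is a tree or is planar. For trees the constant is 2. For planar positive graphs, the best lower bounds we know of are 16/7 on the integrality gap and 2 on approximability, the latter inherited from vertex cover.

We raise both bounds to 3, already for unweighted instances whose positive graph is series-parallel. We also solve exactly the case in which deleting one vertex turns the positive graph into a forest: the integrality gap and the best polynomial-time approximation ratio both equal 8/3. The best ratio stays at 8/3 for any fixed positive number of deleted vertices. The hardness results assume $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture, of which a proof was released in 2026. The gaps and algorithms are unconditional. The same bounds hold for minimum multicut, so the multiflow–multicut gap of planar graphs is at least 3.

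## 1 Introduction

In correlation clustering [2], some pairs of objects are marked as similar and others as dissimilar, and we seek the partition that contradicts the least total weight of these marks. The two kinds of marks need not have the same structure. In an image, for example, similarity may be measured only between adjacent regions, while any two regions may be known to differ. It is therefore natural to restrict the graph of similar pairs, the *positive graph*, and leave the dissimilar pairs free.

Demaine, Emanuel, Fiat, and Immorlica [9] gave an $O(\log n)$ approximation for general weighted instances and an $O(r^3)$ approximation for $K_{r,r}$-minor-free ones. The second algorithm uses the excluded minor only in the positive graph. They also reduced the problem to minimum multicut, and concluded that a constant factor is achievable when the positive graph is planar or a tree [9, Section 4.3].

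This paper asks how small those constants can be. On trees, the linear program can be rounded within a factor of 2, and a star already encodes vertex cover [11]. To our knowledge, this star has also been the strongest hardness result for planar positive graphs. That left open whether a stronger relaxation could achieve the factor 2 on all of them. We show that the obstruction grows as soon as one vertex is added to a tree.

### 1.1 Our Contributions

A graph is *series-parallel* if it has no $K_4$ minor. Such graphs are planar. The *feedback vertex number* of a graph is the least number of vertices whose deletion leaves a forest, and the graph is an *apex forest* if this number is at most 1. We prove the following, where UGC denotes the Unique Games Conjecture [13].

1. For series-parallel positive graphs, the linear program of [9] has integrality gap at least 3 (Theorem 3.3). Under the UGC, approximation within any constant below 3 is NP-hard (Theorem 4.3).
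2. For positive graphs that are apex forests, the integrality gap is exactly 8/3 (Theorem 3.5). Under the UGC, approximation within any constant below 8/3 is NP-hard (Theorem 4.3).
3. For positive graphs of feedback vertex number at most $\kappa$, a deterministic 8/3 approximation runs in $\kappa^{O(\kappa)}$ times polynomial time (Theorem 3.6). By item 2, this ratio is optimal for each fixed $\kappa\ge1$, assuming the UGC and $\mathrm P\neq\mathrm{NP}$.

The lower bounds also hold without weights (Theorem 4.4). Table 1 collects the results.

| Positive graph | Integrality gap | Hardness (UGC) | Approximation |
|---|---|---|---|
| Apex forest | $8/3$ | $8/3-\varepsilon$ | $8/3$ |
| Fixed feedback vertex number $\kappa\ge1$ | | $8/3-\varepsilon$ | $8/3$ |
| Series-parallel, planar | $\ge 3$ | $3-\varepsilon$ | |

*Table 1: Results of this paper.*

Both lower bounds come from one family of instances. Its second member explains the number 8/3. The positive edges form three-edge claws, and the negative edges force the three leaves of almost every claw into different clusters. A clustering therefore cuts two edges of almost every claw, while the linear program pays only $1/4$ per edge. When the negative edges follow a nearly bipartite pattern, an actual clustering nearly matches the fractional value, and this turns the gap into hardness.

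### 1.2 Related Work

Charikar, Guruswami, and Wirth [5] obtained the $O(\log n)$ approximation independently of [9]. Chawla et al. [6] ruled out every constant factor for multicut in general graphs under the UGC. For minor-free graphs, the $O(r^3)$ bound goes back to Tardos and Vazirani [19] and the decomposition of Klein, Plotkin, and Rao [16]. Friedrich et al. [10] proved an $O(\log r)$ bound for treewidth $r$, which also covers feedback vertex number $r$. Conroy and Filtser [8] obtained $O(\log r)$ for all $K_r$-minor-free graphs.

The closest work is by Kalantarzadeh and Kumar [12]. They improved the long-standing lower bound on the planar multiflow–multicut gap from 2 to 16/7, using cactus graphs, and they single out the series-parallel gap as unknown. Table 2 lists the earlier bounds known to us.

| Positive graph | Integrality gap | Hardness (UGC) | Approximation |
|---|---|---|---|
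| Tree | $2$ [11] | $2-\varepsilon$ [11, 14] | $2$ [11] |
| Feedback vertex number $\kappa$ | $\Theta(\log(\kappa+2))$ [9, 10] | $2-\varepsilon$ | $O(\log(\kappa+2))$ [10] |
| Series-parallel, planar | $\ge 16/7$ [12] | $2-\varepsilon$ | $O(1)$ [9, 19] |

*Table 2: Earlier bounds.*

Stronger restrictions lead to approximation schemes. Klein, Mathieu, and Zhou [15] give one when the positive and negative edges *together* form a planar graph. Călinescu, Fernandes, and Reed [4] give one for unweighted multicut with bounded degree and bounded treewidth. Our hard instances satisfy neither restriction.

We borrow several ideas. The first member of our family is the star of Garg, Vazirani, and Yannakakis [11]. Gluing many copies of a graph at one vertex, to limit the reach of that vertex's cluster, is used in [12]. Lee and Raghavendra [17] used recursive copies of $K_{2,m}$ for a different quantity, the series-parallel flow–cut gap. They substitute a copy for every edge, whereas we hang one from every middle vertex. Our rounding combines the usual random shifting on trees (see [12, Section 4.1]) with clusters around the deleted vertices. Enumerating the partitions of a small vertex set is standard for multicut; see [7] for related uses.

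### 1.3 Paper Structure

Section 2 fixes definitions. Section 3 constructs the gap examples and then gives the rounding algorithm. Section 4 derives hardness from the same examples. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Problem Definition

An instance is a graph $G=(V,E^+\cup E^-)$ with weights $c_e\ge0$. A *clustering* is a partition of $V$. Its *cost* is the weight of the positive edges between clusters plus the weight of the negative edges inside clusters. The least cost is $\mathrm{OPT}(G)$, and the positive graph is $G^+=(V,E^+)$.

A *multicut* of a weighted graph with a list of source–sink pairs is an edge set whose deletion disconnects every pair. We use the reduction of [9, Section 4.1]. Form $H_G$ from $G^+$ as follows: for each negative edge $e=(u,v)$, attach a new leaf $y_e$ to $u$ by an edge of weight $c_e$, and make $(y_e,v)$ a source–sink pair. Every clustering of $G$ gives a multicut of $H_G$ whose weight equals its cost. Conversely, the components left by a multicut, restricted to $V$, form a clustering whose cost is at most the weight of the multicut. Adding leaves does not change the feedback vertex number.

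### 2.2 Notation

We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. For a nonempty word $\sigma$ over $[m]$, let $|\sigma|$ be its length and $\sigma'$ the word with the last letter removed. Define

$$\lambda_0=0,\qquad 2\lambda_j+\lambda_{j-1}=1\quad(j\ge1),\qquad \Lambda_k=\lambda_1+\dots+\lambda_k. \tag{1}$$

Then $\lambda_j=\frac13\bigl(1-(-\frac12)^j\bigr)\ge 0$ and $\Lambda_k=\frac k3+\frac19\bigl(1-(-\frac12)^k\bigr)$. In particular,

$$\frac{1}{\Lambda_1}=2,\qquad \frac{2}{\Lambda_2}=\frac83,\qquad \lim_{k\to\infty}\frac{k}{\Lambda_k}=3. \tag{2}$$

## 3 Integrality Gaps and an 8/3 Approximation

### 3.1 Linear-Programming Formulation

The relaxation of [9] has one variable for each unordered pair of vertices:

$$\begin{array}{ll}\text{minimize}&\displaystyle\sum_{e\in E^+}c_ex_e+\sum_{e\in E^-}c_e(1-x_e)\\[3mm] \text{subject to}&x_{uv}\in[0,1],\qquad x_{uv}+x_{vw}\ge x_{uw}.\end{array}$$

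Let $\mathrm{LP}(G)$ be its value. The integrality gap of a class of instances is the supremum of $\mathrm{OPT}(G)/\mathrm{LP}(G)$ over the class.

**The instances.** Let $\Gamma$ be a graph on $[m]$ and let $k\ge1$. The instance $G_k(\Gamma)$ has vertices $u_\sigma$ and $t_\sigma$ for each word $\sigma$ with $1\le|\sigma|\le k$. The vertices $u_\sigma$ with $|\sigma|=1$ are all one vertex $z$, and the others are distinct. There are three kinds of edges.

- **Links.** For $2\le|\sigma|\le k$, positive edges $(u_\sigma,u_{\sigma'})$ and $(u_\sigma,t_{\sigma'})$, each of weight $m^{-|\sigma|}$. These are the two links *of* $\sigma$.
- **Final edges.** For $|\sigma|=k$, a positive edge $(u_\sigma,t_\sigma)$ of weight $m^{-k}$.
- **Negative edges.** For each word $\tau$ with $0\le|\tau|<k$ and each edge $(i,i')$ of $\Gamma$, a negative edge $(t_{\tau i},t_{\tau i'})$ of weight $k$.

For $1\le|\tau|<k$, the links of $\tau1,\dots,\tau m$ form a copy of $K_{2,m}$ with poles $u_\tau,t_\tau$ and middle vertices $u_{\tau i}$. Build the positive graph in order of word length, starting from $z$. Each such copy meets the earlier graph only in $u_\tau$, and each final edge adds a leaf. Hence the positive graph is series-parallel.

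For $k=2$, the vertex $u_{ii'}$ has exactly the positive neighbors $z$, $t_i$, and $t_{ii'}$. Deleting $z$ leaves $m$ subdivided stars, so the positive graph is an apex forest.

**Lemma 3.1** *For every $\Gamma$, we have $\mathrm{LP}(G_k(\Gamma))\le\Lambda_k$.*

**Proof:** Give each link of a word of length $j$ the length $\lambda_{j-1}/2$, and give each final edge the length $\lambda_k$. Let $d$ be the shortest-path distance in the positive graph. Then $x=\min\{1,d\}$ is feasible.

A simple path between two vertices of the same copy of $K_{2,m}$ stays in that copy. Hence $d(u_\sigma,t_\sigma)=\lambda_{|\sigma|}$ for every $\sigma$.

Consider a negative edge $(t_{\tau i},t_{\tau i'})$ with $|\tau|=j-1$. Every positive path between its ends passes through $u_{\tau i}$ and then $u_{\tau i'}$. These two vertices are at distance $\lambda_{j-1}$, including when $j=1$ and they coincide. The ends are thus at distance $2\lambda_j+\lambda_{j-1}=1$, so negative edges contribute nothing.

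The links of words of length $j$ have total weight 2 and contribute at most $\lambda_{j-1}$. The final edges contribute at most $\lambda_k$. The sum is $\Lambda_k$. $\square$

Given a clustering, call a word $\sigma$ *split* if $u_\sigma$ and $t_\sigma$ lie in different clusters. Let $q_\sigma\in\{0,1\}$ indicate this, and let $a_\sigma\in\{0,1,2\}$ count the cut links of $\sigma$. Write $\bar q_j$ and $\bar a_j$ for the averages over words of length $j$. A clustering that cuts every negative edge has cost

$$\bar a_2+\dots+\bar a_k+\bar q_k. \tag{3}$$

**Lemma 3.2** *If every independent set of $\Gamma$ has at most $\delta m$ vertices, then $\mathrm{OPT}(G_k(\Gamma))\ge(1-2\delta)k$.*

**Proof:** A negative edge has weight $k$, so we may assume that the clustering cuts all of them. For each word $\tau$ and cluster $C$, the set $\{i:t_{\tau i}\in C\}$ is then independent in $\Gamma$, and has at most $\delta m$ elements. Applying this to the empty word and the cluster of $z$ gives $\bar q_1\ge1-\delta$.

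Let $|\sigma|\ge2$. The links of $\sigma$ form a path from $u_{\sigma'}$ to $t_{\sigma'}$, so always

$$a_\sigma\ge q_{\sigma'}. \tag{4}$$

Call $\sigma$ *ordinary* if $t_\sigma$ shares a cluster with neither $u_{\sigma'}$ nor $t_{\sigma'}$. At least a $1-2\delta$ fraction of the words of each length $j\ge2$ are ordinary. We claim that an ordinary word satisfies

$$a_\sigma+q_\sigma\ge1+q_{\sigma'}. \tag{5}$$

If $\sigma$ is split, this is (4). Otherwise $u_\sigma$ lies in the cluster of $t_\sigma$, so both links are cut and $a_\sigma=2$.

Use (5) for the ordinary words and (4) for the rest. Averaging gives

$$\bar a_j+\bar q_j\ge1-2\delta+\bar q_{j-1}\qquad(2\le j\le k).$$

Summing over $j$, the cost (3) is at least $\bar q_1+(k-1)(1-2\delta)\ge k(1-2\delta)$. $\square$

**Theorem 3.3** *The integrality gap is at least 3 on instances whose positive graph is series-parallel, and at least 8/3 on instances whose positive graph is an apex forest.*

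**Proof:** Take $\Gamma=K_m$ and $\delta=1/m$. By Lemmas 3.1 and 3.2, the gap of $G_k(K_m)$ is at least $(1-2/m)k/\Lambda_k$. Let $m\to\infty$ and apply (2), with $k\to\infty$ for the first claim and $k=2$ for the second. $\square$

### 3.2 Rounding in Apex Forests

We state the rounding lemma for several deleted vertices, which we call *hubs*, because Section 3.3 needs that form.

**Lemma 3.4** *Let $H$ be a multigraph with nonnegative rational weights $c_e$ and lengths $\ell_e$, and let $d$ be its shortest-path distance. Let $Z$ be a nonempty vertex set such that $H-Z$ is a forest and $d(z,z')\ge1$ for distinct $z,z'\in Z$. In deterministic polynomial time one can find an edge set $F$ of weight at most $\frac83\sum_ec_e\ell_e$ such that $d(u,v)<1$ whenever $u$ and $v$ lie in the same component of $H\setminus F$.*

Each vertex of the forest will either stay with a nearby hub or join a subtree of small depth. A single number in $[0,1)$, the *rank* of the vertex, makes both decisions, so that one cut can serve both purposes.

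**Preparation.** Put $s(v)=d(v,Z)$. If $s(v)<1/2$, then exactly one hub $h(v)$ is at distance less than $1/2$ from $v$.

Suppose that a forest edge $e=(p,v)$ has $s(p),s(v)<1/2$ and $h(p)\ne h(v)$. Then $s(p)+\ell_e+s(v)\ge1$. Subdivide $e$ at distance $1/2-s(p)$ from $p$, so that the new vertex has $s=1/2$. Both parts inherit the weight $c_e$, and deleting either part counts as deleting $e$. Distances and $\sum c_e\ell_e$ are unchanged. We may therefore assume that the ends of a forest edge have the same hub whenever both have one.

Define

$$f(s)=\begin{cases}8s/3,&0\le s\le1/4,\\ (1+4s)/3,&1/4\le s\le1/2,\\ 1,&1/2\le s\le\infty,\end{cases}$$

and write $f_v=f(s(v))$. Root each tree of $H-Z$ arbitrarily. For a forest edge $e=(p,v)$ with parent $p$, set

$$M_e=\max\{f_p,f_v\},\qquad \varphi_e=\tfrac83\ell_e-(f_p-f_v)_+.$$

Since $f$ is $\frac83$-Lipschitz, $|f_p-f_v|\le\frac83\ell_e$. Hence

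$$\varphi_e\ge(f_v-f_p)_+. \tag{6}$$

**Algorithm Rotate**

1. Choose $\theta$ uniformly from $[0,1)$, and give every root the rank $\theta$.
2. Process the forest edges $e=(p,v)$ from the roots down. Given the rank $\rho_p$, set $\rho_v=\rho_p$ if $\rho_p\ge M_e$, and set $\rho_v=(\rho_p+\varphi_e)\bmod M_e$ otherwise.
3. Call a forest vertex $v$ *free* if $\rho_v<f_v$, and *anchored* otherwise.
4. Keep a forest edge $e=(p,v)$ if (a) $\rho_p\ge M_e$ or (b) $\rho_p+\varphi_e<f_v$.
5. Keep an edge between a forest vertex $v$ and a hub $z$ if $v$ is anchored and $h(v)=z$.
6. Let $F$ consist of all other edges.

An anchored vertex has $f_v<1$ and hence $s(v)<1/2$, so $h(v)$ is defined in Step 5.

**Cut probabilities.** Step 2 rotates the interval $[0,M_e)$ and fixes the rest of $[0,1)$. Therefore every rank is uniform on $[0,1)$.

A forest edge $e=(p,v)$ is deleted exactly when $f_v-\varphi_e\le\rho_p<M_e$. This has probability at most

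$$M_e-f_v+\varphi_e=\tfrac83\ell_e.$$

Now let $e$ have an end $z\in Z$. If $\ell_e\ge1/2$, then $\frac83\ell_e>1$ and the same bound is trivial. Otherwise the other end $v$ is a forest vertex with $h(v)=z$. The edge is deleted exactly when $v$ is free, which has probability $f_v\le\frac83s(v)\le\frac83\ell_e$.

Thus the expected weight of $F$ is at most $\frac83\sum c_e\ell_e$.

**Anchored components.** If a forest edge is kept by rule (a), then $\rho_p=\rho_v\ge M_e$. Both ends are anchored, and by the preparation they have the same hub.

If it is kept by rule (b), then $\rho_v=\rho_p+\varphi_e<f_v$. Also $\rho_p<f_v-\varphi_e\le f_p$ by (6). So both ends are free.

It follows that each component of $H\setminus F$ is of one of two types. It may consist of anchored vertices with a common hub $z$, possibly together with $z$. All its vertices are then at distance less than $1/2$ from $z$, as required. Otherwise it is a subtree of the forest with only free vertices.

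**Free components.** Let $v_0$ be the top vertex of such a subtree, and let $v_0,v_1,\dots,v_j$ be a downward path in it, of total length $L$. It suffices to show that $L<1/2$. Abbreviate $f_{v_i}$ to $f_i$ and put

$$D=\sum_{i=1}^j(f_{i-1}-f_i)_+,\qquad T=\sum_{i=1}^j|f_i-f_{i-1}|=2D+f_j-f_0.$$

Every edge of the path was kept by rule (b), so

$$\tfrac83L-D=\rho_{v_j}-\rho_{v_0}<f_j.$$

Doubling and substituting for $2D$ gives

$$\tfrac{16}3L<f_0+f_j+T. \tag{7}$$

*Case 1: $s(v_i)\ge1/4$ for all $i$.* On this range $f$ is $\frac43$-Lipschitz, so $T\le\frac43L$. Since $f_0+f_j\le2$, inequality (7) gives $4L<2$.

*Case 2: $s(v_i)<1/4$ for some $i$.* Let $g=(f-\frac23)_+$ and $g_i=g(s(v_i))$, and put $T'=\sum_i|g_i-g_{i-1}|$. Both $f$ and $g$ are nondecreasing, and $f(s)+g(s)=\min\{\frac83s,\frac43\}$. Hence

$$T+T'\le\tfrac83L.$$

Some $g_i$ is zero, so

$$T'\ge g_0+g_j\ge f_0+f_j-\tfrac43.$$

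The right side of (7) is therefore at most $\frac83L+\frac43$, which gives $\frac83L<\frac43$.

In both cases $L<1/2$.

**Removing the randomness.** Call a value in $[0,1)$ *critical* for a forest vertex $p$ if it is $f_p$ or, for some child edge $e=(p,v)$, one of $M_e$, $f_v-\varphi_e$, and the wraparound point of the rotation. There are linearly many critical values in all. Each map $\theta\mapsto\rho_p$ is a bijection, so each critical value has one preimage $\theta$, found by undoing the rotations.

These preimages and 0 divide $[0,1)$ into half-open intervals. By induction from the roots, on each interval every rank is a translate of $\theta$ and every decision is constant. We try the left end of each interval and return the lightest $F$. This proves Lemma 3.4. $\square$

**Theorem 3.5** *If $G^+$ is an apex forest, then a clustering of cost at most $\frac83\mathrm{LP}(G)$ can be found in deterministic polynomial time. The integrality gap on these instances is exactly 8/3.*

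**Proof:** Let $x$ be an optimal fractional solution. In $H_G$, give a positive edge $e$ the length $x_e$, and give the leaf edge of a negative edge $e=(u,v)$ the length $1-x_e$. Then $\sum c_e\ell_e=\mathrm{LP}(G)$. By the triangle inequality, $d(y_e,v)\ge(1-x_{uv})+x_{uv}=1$.

Apply Lemma 3.4 with $Z=\{z\}$, where $G^+-z$ is a forest. The result is a multicut of weight at most $\frac83\mathrm{LP}(G)$, and hence a clustering of at most that cost. Theorem 3.3 supplies the matching lower bound. $\square$

### 3.3 Rounding with a Small Feedback Vertex Set

With $\kappa$ deleted vertices the linear program has gap $\Omega(\log\kappa)$, as the $\kappa$-vertex examples of [9, Theorem 3.1] show. We avoid this gap by deciding in advance which deleted vertices stay together.

**Theorem 3.6** *If $G^+$ has feedback vertex number at most $\kappa$, where $\kappa\ge1$, then a clustering of cost at most $\frac83\mathrm{OPT}(G)$ can be found deterministically in time $\kappa^{O(\kappa)}$ times a polynomial in the input size.*

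**Proof:** Using the 2-approximation of [1], find a nonempty set $Z_0\subseteq V$ of at most $2\kappa$ vertices such that $H_G-Z_0$ is a forest. For each partition of $Z_0$, do the following.

1. Merge each class into a single hub and discard loops. Skip the partition if it merges a source with its sink.
2. By linear programming, find lengths minimizing $\sum c_e\ell_e$ such that every source–sink pair and every two hubs are at distance at least 1.
3. Apply Lemma 3.4.

Each output is a multicut of $H_G$, because a path in $H_G$ maps to a walk in the merged graph. Return the clustering given by the lightest output.

Fix a minimum multicut of $H_G$, and consider the partition of $Z_0$ by the components it leaves. Give length 1 to edges between different components and length 0 to the rest. Merging joins only vertices of the same component, so these lengths are feasible in Step 2. Their value is at most $\mathrm{OPT}(G)$, so this partition yields a multicut of weight at most $\frac83\mathrm{OPT}(G)$. $\square$

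## 4 Relation to Independent Set

The gaps of Section 3.1 constrain only one relaxation. To constrain all algorithms, we replace $K_m$ by a graph from the following theorem of Bansal and Khot. This is our only use of the UGC.

**Theorem 4.1** [3] *Assume the UGC. For every $\varepsilon>0$, it is NP-hard to distinguish the following cases for a graph $\Gamma$ on $m$ vertices.*

- *Yes: $\Gamma$ has two disjoint independent sets, each with at least $(\frac12-\varepsilon)m$ vertices.*
- *No: every independent set of $\Gamma$ has at most $\varepsilon m$ vertices.*

### 4.1 Reduction to Weighted Correlation Clustering

Lemma 3.2 handles the No case. In the Yes case, a clustering nearly attains the fractional value of Lemma 3.1.

**Lemma 4.2** *If $\Gamma$ has disjoint independent sets $A$ and $B$, each with at least $(\frac12-\varepsilon)m$ vertices, then $\mathrm{OPT}(G_k(\Gamma))\le(1+4\varepsilon)\Lambda_k$.*

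**Proof:** Start with the cluster $\{z\}$, and treat the words $\sigma=\tau i$ in order of length.

- **$\tau$ is empty or not split.** If $\tau$ is empty, then $u_\sigma=z$ is already placed. Otherwise put $u_\sigma$ in the common cluster of $u_\tau$ and $t_\tau$. Put $t_\sigma$ with $u_\sigma$ if $i\in A$, and in a new cluster otherwise.
- **$\tau$ is split.** If $i\in A$, put both $u_\sigma$ and $t_\sigma$ with $u_\tau$. If $i\in B$, put both with $t_\tau$. Otherwise put $u_\sigma$ with $u_\tau$, and put $t_\sigma$ in a new cluster.

Two vertices $t_{\tau i}$ and $t_{\tau i'}$ share a cluster only if $i,i'\in A$ or $i,i'\in B$. So every negative edge is cut. By construction $a_\sigma=q_{\sigma'}$, so the cost (3) equals $\bar q_1+\dots+\bar q_k$.

In the first case, at most a $\frac12+\varepsilon$ fraction of the words $\tau i$ are split. In the second, at most a $2\varepsilon$ fraction are. With $\bar q_0=0$, we get

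$$\bar q_j\le(\tfrac12+\varepsilon)(1-\bar q_{j-1})+2\varepsilon\bar q_{j-1},$$

and therefore

$$2\bar q_j+\bar q_{j-1}\le1+4\varepsilon\qquad(1\le j\le k).$$

Multiply the $j$th inequality by $\lambda_{k+1-j}$ and add. By (1), the coefficient of $\bar q_j$ on the left is $2\lambda_{k+1-j}+\lambda_{k-j}=1$ for $1\le j\le k$. The right side is $(1+4\varepsilon)\Lambda_k$. $\square$

**Theorem 4.3** *Assume the UGC. Correlation clustering is NP-hard to approximate within any constant below 3 when the positive graph is series-parallel, and within any constant below 8/3 when the positive graph is an apex forest.*

**Proof:** For fixed $k$, the instance $G_k(\Gamma)$ can be built in polynomial time. Take $\Gamma$ from Theorem 4.1. The optimum is at most $(1+4\varepsilon)\Lambda_k$ in the Yes case, by Lemma 4.2. It is at least $(1-2\varepsilon)k$ in the No case, by Lemma 3.2. Any approximation ratio below

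$$\frac{1-2\varepsilon}{1+4\varepsilon}\cdot\frac{k}{\Lambda_k}$$

therefore distinguishes the cases. By (2), it suffices to take $\varepsilon$ small, with $k$ large for the first claim and $k=2$ for the second. $\square$

### 4.2 Reduction to Unweighted Correlation Clustering

The unweighted reduction in [9] attaches cliques, which would destroy planarity. We use paths of two edges instead.

**Theorem 4.4** *Theorems 3.3 and 4.3 remain true for simple graphs in which every edge has weight 1.*

**Proof:** Multiply the weights of $G_k(\Gamma)$ by $m^k$. They become integers that are polynomial in $m$ for fixed $k$. Make two replacements, using unit weights and new middle vertices.

- A positive edge of weight $c>1$ becomes $c$ parallel paths, each of two positive edges.
- A negative edge of weight $c$ becomes $c$ parallel paths, each of one positive and one negative edge.

Fix a clustering of the old vertices. With the best placement of its middle vertex, a path costs 1 if the clustering violates the edge it replaces, and 0 otherwise. So the replacements preserve the optimum.

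For the fractional solution, divide the length of each replaced positive edge equally along each of its paths. Give length 0 to the positive edge of each mixed path. Distances between old vertices are unchanged, and the ends of every negative edge are at distance 1. So the fractional value is at most $m^k\Lambda_k$.

The positive graph changes by duplicating edges, subdividing edges, and adding leaves, so it stays series-parallel. For $k=2$, every positive edge has weight 1 after scaling. Only leaves are then added, so the positive graph stays an apex forest. $\square$

### 4.3 Remarks

**Multicut.** Regard the negative edges of $G_k(\Gamma)$ as source–sink pairs in its positive graph. Lemma 3.1 gives a fractional multicut, Lemma 4.2 gives an integral one, and Lemma 3.2 bounds every multicut from below. The algorithms of Section 3 apply to multicut directly. So Table 1 holds for multicut as well. By linear-programming duality, the worst ratio of minimum multicut to maximum fractional multiflow is at least 3 on series-parallel graphs and exactly 8/3 on apex forests.

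**The complexity assumption.** A proof of the UGC appears in the preprint [18]. Given that result, Theorem 4.3 and its unweighted version are NP-hardness results with no further hypothesis.

**Scope.** The negative edges of our instances contain copies of $\Gamma$. Our lower bounds thus concern restrictions on the positive graph, as in [9, Section 4.3]. They do not apply when a fixed minor is excluded from the entire signed graph.

## 5 Conclusion

Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, the best approximation ratio is 2 when the positive graph is a forest. It rises to 8/3 when one vertex is added, and stays there for any fixed number of added vertices. For series-parallel positive graphs it is at least 3.

We have no matching upper bound for series-parallel or planar positive graphs, and we do not claim that 3 is the true value for either class. It would be interesting to know whether their integrality gaps equal their approximation thresholds, as happens for trees and apex forests. Finally, our examples rely on large copies of $K_{2,m}$, so they say nothing about outerplanar positive graphs. There the gap is at least 16/7 [12], and we do not know whether a stronger relaxation achieves the factor 2.
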